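# Calibrated Fair Regression under Demographic Parity: Local Compatibility and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of the mean cannot satisfy demographic parity and be calibrated within groups unless the group means agree. We determine how far this impossibility extends to other losses. We allow randomized predictors and assume that the conditional risks are smooth and strongly convex on a bounded interval. The impossibility then holds exactly for models of Bregman type. In every other model, the two criteria are compatible whenever the groups are sufficiently close to a common full-support distribution, even if their base rates differ. Examples include quantile and Huber regression in a Gaussian location model.

We also determine the cost in risk. If the curvature of the risk is a Lipschitz function of the Bayes predictor, as under additive homoscedastic noise, the cost is locally equivalent to a Zolotarev-type distance between the groups. A small shift $\delta$ then costs order $\delta$. If instead the curvature varies at every level of the Bayes predictor, then under density and continuity conditions the cost is of order $\delta^2$, as for parity alone, and we find its exact leading constant. Finally, we give a two-step estimator with convergence rates for Lipschitz losses in the region where compatibility is stable under perturbation.

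## 1 Introduction

Two requirements are commonly placed on predictions about people. Demographic parity asks that predictions have the same distribution in every protected group. Calibration within groups asks that a given prediction mean the same thing in every group. For probabilities and conditional means the two conflict: a calibrated prediction averages to the group's base rate, so parity forces equal base rates (Kleinberg et al., 2017; Barocas et al., 2023).

Feng et al. (2026) extended fair regression from the squared loss to general losses. Under a single-index assumption, their optimal predictor applies a common quantile function to the within-group rank of the Bayes predictor. When that function is strictly increasing, a user who knows the group can recover the Bayes predictor, and gains by undoing the correction. A predictor calibrated within groups offers no such gain. Their framework therefore raises a basic question. For a general loss, must parity be bought by giving up calibration?

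The answer depends on both the loss and the noise. Consider
$$Y=X_1+\delta S+\sigma(X_2)\,\varepsilon, \tag{1}$$
where $X_1\sim\mathrm{Unif}[0,1]$, $X_2$, $S\in\{0,1\}$ and $\varepsilon\sim N(0,1)$ are independent, and $\sigma$ is bounded away from $0$ and $\infty$. Our results give the following smallest excess risks as $\delta\downarrow0$.

| Loss and noise | Parity alone | Parity and calibration |
|---|---|---|
| Squared loss | $\asymp\delta^2$ | impossible |
| Absolute loss, constant $\sigma$ | $\asymp\delta^2$ | $\asymp\delta$ |
| Absolute loss, non-constant $\sigma$ | $\sim c\,\delta^2$ | $\sim c\,\delta^2\,\dfrac{\mathbb E\sigma}{\mathbb E\sigma-1/\mathbb E[1/\sigma]}$ |

We make three contributions, all for smooth and strongly convex conditional risks on a bounded interval. First, we characterize the models in which the impossibility holds, and show that in all others it fails on an open set of populations (Theorem 1). Second, we find the order of the price when the curvature of the risk is a Lipschitz function of the Bayes predictor (Theorem 2), and its exact asymptotics in regular heteroscedastic models (Theorem 3). These are local results, and they do not require a single-index assumption. Third, we give an estimator for which the error of a consistent first step enters the bound on the risk, but not the bounds on parity and calibration (Theorem 4). All proofs are in the Appendix.

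### 1.1 Related works

For the squared loss, the optimal predictor under parity is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Feng et al. (2026) treat general losses, Wang et al. (2026) treat approximate parity, and Liu et al. (2022) combine parity for quantiles with conformal prediction. These works do not impose calibration within groups. Feng et al. ask about location-scale models and about criteria other than parity. Our problem involves both, although we do not treat equalized odds.

The impossibility results of Kleinberg et al. (2017) and Chouldechova (2017) concern binary outcomes. Lazar Reich and Vijaykumar (2021) avoid one such conflict by imposing the criteria on different objects, a score and a classifier. Elzayn and Goldin (2026) show that mean calibration and error balance can coexist for non-binary outcomes. The notion of calibration for a general loss that we use is standard (Gneiting and Resin, 2023; Noarov and Roth, 2023). For quantiles it is the group- and threshold-conditional coverage of Jung et al. (2023).

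The closest mathematical results come from information design. Benoît and Dubra (2011), Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterize the possible distributions of a posterior quantile. Their results imply that two different priors can produce the same distribution of quantiles. In our terms, this is compatibility for the pinball loss when the predictor observes the outcome itself. Our calibration constraint is the obedience constraint of Kolotilin et al. (2025). To our knowledge, the classification of models with noisy features and the results on the price are new.

## 2 Problem setup

Let $X\in\mathbb R^d$ be the features, $S\in\{0,\dots,K-1\}$ the protected group and $Y$ the response. Write $r_s=\mathbb P(S=s)>0$ and $\mathbb E_s=\mathbb E[\,\cdot\mid S=s]$. Predictions lie in a compact interval $I$ and are evaluated by a loss $\mathcal L(q,y)$ with finite risk. For constants $0<m\le M$, let
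$$\mathcal V=\{v\in C^1(I):\ m\le v'\le M,\ \ \mathrm{Lip}(v')\le M,\ \ v\text{ has a zero }\theta(v)\in I\}.$$
This set is convex and is compact in the supremum norm. The map $\theta$ is $1/m$-Lipschitz on it.

**Assumption 1.** Almost surely, $q\mapsto\mathbb E[\mathcal L(q,Y)\mid X,S]$ is differentiable on $I$ and its derivative $V$ belongs to $\mathcal V$.

Assumption 1 is in force everywhere except in Appendix A.2. We call $V$ the *type* of an individual. The *score* $\Theta=\theta(V)$ is the Bayes predictor, and $W=V'(\Theta)$ is the *curvature*. The loss itself need not be smooth: for the pinball loss at level $\tau$, we have $V(q)=\mathbb P(Y\le q\mid X,S)-\tau$.

A predictor $Z\in I$ is a function of $(X,S)$ and of independent randomness. Its excess risk over the Bayes predictor is
$$\mathcal E(Z)=\sum_s r_s\mathbb E_s\,\mathcal C(V,Z),\qquad \mathcal C(v,q)=\int_{\theta(v)}^q v=\max_{t\in I}\int_t^q v .$$
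The cost $\mathcal C$ is bounded and Lipschitz in both arguments, and
$$\tfrac m2\{q-\theta(v)\}^2\le \mathcal C(v,q)\le\tfrac M2\{q-\theta(v)\}^2. \tag{2}$$

**Definition 1 (Parity and calibration).** A predictor $Z$ is *fair* if it is independent of $S$. Its calibration error is
$$e(Z)=\max_s\mathbb E_s\big|\mathbb E_s[V(Z)\mid Z]\big|=\max_s\sup_{|\beta|\le1}\mathbb E_s[\beta(Z)V(Z)].$$
It is *calibrated* if $e(Z)=0$.

Calibration says that $Z$ minimizes the expected loss given $(Z,S)$. It reads $\mathbb E[Y\mid Z,S]=Z$ for the squared loss and $\mathbb P(Y\le Z\mid Z,S)=\tau$ for the pinball loss.

Let $\mu_s$ and $\nu_s$ be the laws of $V$ and $\Theta$ in group $s$. We call $\boldsymbol\mu=(\mu_s)_s$ the *population*, and say it is *compatible* if a fair and calibrated predictor exists. The *base value* of group $s$ is its best constant prediction $\theta(\mathbb E_sV)$, which generalizes the base rate. We write $\mathcal W_p$ for the Wasserstein distance and set $d(\boldsymbol\mu,\boldsymbol\mu')=\max_s\mathcal W_1(\mu_s,\mu_s')$.

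Every coupling of $\mu_s$ with a law on $I$ is realized by a predictor. The smallest excess risk of a fair and calibrated predictor is therefore the value of a constrained Kantorovich barycenter problem:
$$\Pi_{\rm cal}(\boldsymbol\mu)=\inf_\nu\sum_s r_s\inf_{\gamma_s}\int\mathcal C\,d\gamma_s .$$
Here $\gamma_s$ couples $\mu_s$ with $\nu$ and satisfies $\int\beta(q)v(q)\,d\gamma_s=0$ for all continuous $\beta$. The value is $\infty$ for incompatible populations. Otherwise it is attained, by compactness. Dropping the calibration constraint defines $\Pi_{\rm dp}$, and (2) gives $\Pi_{\rm dp}\asymp\max_{s,s'}\mathcal W_2^2(\nu_s,\nu_{s'})$.

Both constraints are linear in the couplings. Hence, if $\mu_s=\sum_ip_i\mu_s^i$ with weights $p_i$ that do not depend on $s$, predictors for the parts can be combined, and both prices satisfy
$$\Pi(\boldsymbol\mu)\le\sum_ip_i\,\Pi(\boldsymbol\mu^i). \tag{3}$$

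## 3 Characterization of compatibility

A loss and a family of conditional distributions determine a set of types. By a *model* we mean a closed set $\mathcal V_0\subseteq\mathcal V$ on which $\theta$ is not constant. Let $I_0=[\min_{\mathcal V_0}\theta,\max_{\mathcal V_0}\theta]$.

**Definition 2 (Bregman type).** The model is of *Bregman type* if there are real functions $\alpha,\beta,T$ such that $v(q)=\alpha(q)+\beta(q)T(v)$ for all $v\in\mathcal V_0$ and $q\in I_0$.

**Definition 3 (Robust compatibility).** A population is *robustly compatible* if:

1. every population in some $d$-neighborhood of it admits a fair and calibrated predictor with finitely many values;
2. for some $q^\circ\in I$, the variable $V(q^\circ)$ takes both signs with positive probability in every group.

The second condition says only that the score ranges overlap. Robustly compatible populations form an open set.

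**Theorem 1 (Dichotomy).** *Let $\mathcal V_0$ be a model.*

*(i) If it is of Bregman type, a population supported on $\mathcal V_0$ is compatible if and only if its base values coincide.*

*(ii) Otherwise, let $\bar\mu$ be any law with support $\mathcal V_0$. There are $\eta>0$ and a finitely supported law $\nu^\circ$ such that every type distribution $\mu$ on $\mathcal V$ with $\mathcal W_1(\mu,\bar\mu)\le\eta$ admits a calibrated predictor with law $\nu^\circ$. The population $(\bar\mu,\dots,\bar\mu)$ is robustly compatible, and some compatible populations supported on $\mathcal V_0$ have different base values.*

The radius $\eta$ does not depend on the number of groups. The groups need not share a support or a noise distribution.

**Example 1 (Squared, cross-entropy and Poisson losses).** If $\mathcal L(q,y)=a(q)+b(q)t(y)+c(y)$, then $V(q)=a'(q)+b'(q)\,\mathbb E[t(Y)\mid X,S]$. Every model for such a loss is of Bregman type.

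**Example 2 (Quantile and Huber regression).** With additive independent noise and a loss that depends on $y-q$, the types are $\psi(\cdot-\theta)$ for a fixed function $\psi$. Suppose the scores fill the interval $I_0$. In a model of Bregman type we may take $T(v)=v(q_1)$ for a fixed $q_1$ (see the proof of Theorem 1). Differentiating in $\theta$ then gives
$$\psi'(q-\theta)=\beta(q)\psi'(q_1-\theta).$$
So the local second differences of $\log\psi'$ vanish, and $\log\psi'$ is affine on $[-|I_0|,|I_0|]$.

For the pinball loss, $\psi'$ is a translate of the noise density. For the Huber loss with threshold $c$ and symmetric noise, $\psi'(t)=\mathbb P(|\varepsilon-t|\le c)$. With Gaussian noise neither is log-affine near $0$, so part (ii) applies.

The predictor constructed for Theorem 1 takes at most three values and is inaccurate. Its role is to absorb a small leftover population. This lets us turn approximate calibration into exact calibration at a proportional cost.

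**Proposition 1 (Exact repair).** *Let $\mathcal K$ be a compact set of robustly compatible populations. There are $\eta,C>0$ such that the following hold for every $\boldsymbol\mu$ within distance $\eta$ of $\mathcal K$.*

*(a) For every fair $Z$ and every $\epsilon>e(Z)$, there is a fair and calibrated $Z'$ with finitely many values and $\mathcal E(Z')\le\mathcal E(Z)+C\epsilon$.*

*(b) For every population $\boldsymbol\mu'$, we have $\Pi_{\rm cal}(\boldsymbol\mu)\le\Pi_{\rm cal}(\boldsymbol\mu')+C\,d(\boldsymbol\mu,\boldsymbol\mu')$.*

**Remark 1 (Deterministic predictors).** On a non-atomic probability space, take finitely many integrable functions $g_k$ and a finite measurable partition of unity $(\pi_j)$. Dvoretzky et al. (1951) show that there is a partition $(A_j)$ with $\int_{A_j}g_k=\int\pi_jg_k$ for all $j,k$. So if $X$ is non-atomic in each group, a predictor with finitely many values can be made deterministic without changing its law, calibration or risk. By Proposition 1(a), Theorems 2 and 3 then also hold for the infimum over deterministic predictors.

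## 4 The price of calibrated parity

### 4.1 Curvature determined by the score

**Assumption 2.** In each group, $W=\omega_s(\Theta)$ for an $L$-Lipschitz function $\omega_s:I\to[m,M]$.

This holds for single-index models with a sufficiently smooth induced cost. In Example 2, $\omega_s$ is constant. Define the Zolotarev-type discrepancy
$$\zeta(\boldsymbol\mu)=\max_{s,s'}\ \sup\Big\{\int\phi\,d(\nu_s-\nu_{s'}):\ \phi\in C^1(\mathbb R),\ \|\phi'\|_\infty\le1,\ \mathrm{Lip}(\phi')\le1\Big\}.$$

**Theorem 2 (Linear price).** *Let $\bar{\boldsymbol\mu}$ be robustly compatible, for example as in Theorem 1(ii). There are $\eta,c,C>0$, depending only on $\bar{\boldsymbol\mu},I,m,M,L$ and $(r_s)$, such that $d(\boldsymbol\mu,\bar{\boldsymbol\mu})\le\eta$ implies*
$$\Pi_{\rm cal}(\boldsymbol\mu)\le C\max_{s,s'}\mathcal W_1(\nu_s,\nu_{s'}).$$
*If $\boldsymbol\mu$ also satisfies Assumption 2, then*
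$$c\,\zeta(\boldsymbol\mu)\le\Pi_{\rm cal}(\boldsymbol\mu)\le C\,\zeta(\boldsymbol\mu).$$

No densities are needed. For two groups whose scores differ by a shift $\delta$, we have $\zeta=|\delta|$, whereas $\Pi_{\rm dp}\asymp\delta^2$. The reason is that, under Assumption 2, pooling individuals at distance $h$ costs order $h^2$ and moves the average prediction by only $O(h^2)$.

### 4.2 Curvature not determined by the score

A cheaper mechanism is available when individuals with the same score have different curvatures. Displace each prediction by a small amount $h(W)$. To first order, calibration requires $\mathbb E[Wh(W)\mid\Theta]=0$, while the distribution of predictions moves by $\mathbb E[h(W)\mid\Theta]$. These two conditions are linearly independent exactly when $W$ is not constant given $\Theta$.

Consider populations $\boldsymbol\mu^\delta$ with $\delta\downarrow0$, and with $I,m,M,(r_s)$ fixed. In group $s$, write $\Theta=Q_s^\delta(U)$, where $Q_s^\delta$ is the quantile function and $U$ is the uniform rank.

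**Assumption 3.**

1. Uniformly on $(0,1)$, $Q_s^\delta=Q+\delta b_s+o(\delta)$. Here $b_s\in C[0,1]$, and $Q\in C^1[0,1]$ has $Q'>0$ and takes values in the interior of $I$.
2. The law of $W$ given $(S,U)=(s,u)$ converges in $\mathcal W_1$, uniformly in $u$, to a law $\lambda_{s,u}$. This law is weakly continuous in $u\in[0,1]$ and is never a point mass.

The laws $\lambda_{s,u}$ may differ between groups. Put
$$\bar w_s(u)=\int w\,d\lambda_{s,u},\qquad H_s(u)=\int w^{-1}d\lambda_{s,u},\qquad J_s(u)=H_s(u)-\frac1{\bar w_s(u)} .$$
The function $J_s$ is continuous, and it is positive by Jensen's inequality. For vectors $b\in\mathbb R^K$ and $J\in(0,\infty)^K$, let
$$G(b,J)=\frac12\min_{z\in\mathbb R}\sum_s r_s\frac{(z-b_s)^2}{J_s}.$$

**Theorem 3 (Quadratic price).** *Under Assumption 3, $\boldsymbol\mu^\delta$ is compatible for all small $\delta$, and*
$$\lim_{\delta\downarrow0}\frac{\Pi_{\rm cal}(\boldsymbol\mu^\delta)}{\delta^2}=\int_0^1G\big(b(u),J(u)\big)\,du,\qquad \lim_{\delta\downarrow0}\frac{\Pi_{\rm dp}(\boldsymbol\mu^\delta)}{\delta^2}=\int_0^1G\big(b(u),H(u)\big)\,du .$$

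Both limits are rank-by-rank barycenter costs. To leading order, the whole effect of exact calibration is to replace $\mathbb E[1/W\mid U,S]$ by its Jensen gap.

**Example 3 (Location-scale median regression).** Take model (1) with $I=[-1,2]$ and the absolute loss. Then $\Theta=X_1+\delta S$, and $W$ is proportional to $1/\sigma(X_2)$. If $\sigma(X_2)$ is not constant, Theorem 3 gives
$$\frac{\Pi_{\rm cal}}{\Pi_{\rm dp}}\longrightarrow\frac{\mathbb E\sigma}{\mathbb E\sigma-1/\mathbb E[1/\sigma]} .$$
For instance, the limit is $4$ when $\sigma$ equals $1$ or $3$ with equal probability. If $\sigma$ is constant, Example 2 and Theorem 2 show that the ratio is of order $1/\delta$.

## 5 Empirical risk minimization with both constraints

**Assumption 4.** The loss $\mathcal L(\cdot,y)$ is $B$-Lipschitz on $I$. It has a version of its derivative with $|\dot{\mathcal L}|\le B$ and $\mathbb E[\dot{\mathcal L}(q,Y)\mid X,S]=V(q)$ for all $q$.

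Under Assumption 1, this holds for the Huber loss, and for the pinball loss with a continuous response.

**Step 1: Partition.** Use an auxiliary sample to divide each group into $N=N_n$ cells, for example by binning estimates of location and scale. Let $A=A(X,S)$ be the cell label. We treat the partition as fixed and measure its error by
$$\rho_n=\max_s\mathbb E_s\big\|V-\mathbb E[V\mid A,S]\big\|_\infty .$$

**Step 2: Linear program.** Take an independent i.i.d. sample of size $n$, with group averages $\widehat{\mathbb E}_s$. Let $q_1,\dots,q_n$ be an equally spaced grid on $I$, and put $\epsilon_n=\sqrt{N/n}\,\log n$. Choose probability vectors $\pi(\cdot\mid a,s)$ to minimize $\sum_{i,j}\pi(j\mid A_i,S_i)\mathcal L(q_j,Y_i)$ subject to, for all $s$,
$$\sum_j\big|\widehat{\mathbb E}_s\pi(j\mid A,S)-\widehat{\mathbb E}_0\pi(j\mid A,S)\big|\le\epsilon_n,\qquad \sum_j\big|\widehat{\mathbb E}_s[\pi(j\mid A,S)\dot{\mathcal L}(q_j,Y)]\big|\le\epsilon_n .$$
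The predictor $\widehat Z$ outputs $q_j$ with probability $\widehat\pi(j\mid A,S)$. The program uses neither $\mathcal C$ nor $\rho_n$.

**Theorem 4 (Rate of convergence).** *Suppose that $\boldsymbol\mu$ is fixed and robustly compatible, that Assumption 4 holds, and that $\rho_n,\epsilon_n\to0$. With probability tending to one, the program is feasible and, for a new observation,*
$$\max_s\mathrm{TV}\big(\widehat Z\mid S=s,\ \widehat Z\mid S=0\big)\le\epsilon_n,\qquad e(\widehat Z)\le2\epsilon_n,\qquad \big|\mathcal E(\widehat Z)-\Pi_{\rm cal}(\boldsymbol\mu)\big|\le C(\rho_n+\epsilon_n).$$

We do not claim that these rates are minimax.

## 6 Discussion

Under Assumption 1, unequal base values rule out calibrated parity throughout a model only when the model is of Bregman type. Elsewhere, small disparities can be removed while calibration is kept exactly, and heteroscedasticity makes this cheap.

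Two cautions apply. Calibration for one loss is weaker than $Y\perp S\mid Z$, which together with parity still forces $Y\perp S$. Our predictors also reorder individuals within a group, for example according to their noise levels, and this may be objectionable in some applications.

Two questions remain. First, the radii in our theorems are not explicit, although Appendix A.2 shows that some limit on the disparity is necessary. Second, Theorems 2 and 3 do not determine the order of the price when $J_s$ vanishes at some ranks but not at others.

## A Appendix

### A.1 Technical details

Constants $C$ may change from line to line.

**Lemma 1.** *Let $\bar\mu$ be a law on a compact metric space. For $j=1,\dots,n$, let $\chi_j$ be continuous with values in $\mathbb R^k$ and let $\pi_j>0$ be continuous, with $\sum_j\pi_j=1$ and $\int\pi_j\chi_j\,d\bar\mu=0$. Suppose that the functions $\alpha_j+\beta_j^\top\chi_j$ can all coincide $\bar\mu$-a.s. only if every $\beta_j$ is zero. Then for every $\mu$ in a weak neighborhood of $\bar\mu$, there are $\pi_j'\ge0$ with*
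$$\sum_j\pi'_j=1,\qquad\int\pi_j'\,d\mu=\int\pi_j\,d\bar\mu,\qquad\int\pi_j'\chi_j\,d\mu=0 .$$

*Proof.* On the space of continuous $g=(g_j)$ with $\sum_jg_j=0$, define
$$L_\mu g=\Big(\big(\textstyle\int g_j\,d\mu\big)_{j<n},\ \big(\int g_j\chi_j\,d\mu\big)_{j\le n}\Big).$$
Suppose $(\alpha,\beta)$ is orthogonal to the range of $L_{\bar\mu}$, and put $\alpha_n=0$. Testing with $g_j=-g_n$ and all other components zero shows that the functions $\alpha_j+\beta_j^\top\chi_j$ coincide a.s. Hence $\beta=0$, and then $\alpha=0$. So $L_{\bar\mu}$ is onto.

Restrict to a finite-dimensional subspace on which $L_{\bar\mu}$ is bijective. There $L_\mu$ is a square matrix that depends continuously on $\mu$, so it has a bounded inverse near $\bar\mu$. The required equations for $\pi'=\pi+g$ read $L_\mu g=z(\mu)$, where $z(\mu)\to0$ as $\mu\to\bar\mu$. Their solution tends to zero uniformly, so $\pi'\ge0$ near $\bar\mu$. ∎

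**Lemma 2.** *Let $q_1,q_2,q_3\in I$, and let $\pi_1,\pi_2,\pi_3$ be positive continuous functions on $\mathcal V$ that sum to one. Suppose that, in the population $\bar{\boldsymbol\mu}$:*

- *$\mathbb E_s\pi_j(V)$ does not depend on $s$;*
- *$\mathbb E_s[\pi_j(V)V(q_j)]=0$ for all $s,j$;*
- *$1,V(q_1),V(q_2)$ are linearly independent in every group.*

*Then Lemma 1 applies to each group with $\chi_j(v)=v(q_j)$, and $\bar{\boldsymbol\mu}$ is robustly compatible.*

*Proof.* Fix a group. The variable $V(q_1)$ is nonzero and has weighted mean zero, so it takes both signs. Thus $\Theta$ is not constant, and $V(q_3)$ is not a.s. zero. Since $V(q_3)$ has weighted mean zero, it is not constant.

Suppose the functions $\alpha_j+\beta_jV(q_j)$ coincide. Linear independence gives $\beta_1=\beta_2=0$, and then $\beta_3=0$. So Lemma 1 applies, and it gives the same prediction law in every group. For Definition 3, take $q^\circ=q_1$. ∎

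**Proof of Theorem 1.** For $q\in I_0$, the function $v\mapsto v(q)$ on $\mathcal V_0$ takes a nonnegative value and a nonpositive value, and it is not identically zero. It is therefore not constant.

Fix $q_1$ in the interior of $I_0$. It follows that the model is of Bregman type exactly when $v(q)\in\mathrm{span}\{1,v(q_1)\}$ for all $q\in I_0$, as functions on $\mathcal V_0$. In that case we may take $T(v)=v(q_1)$. Then $\alpha$ and $\beta$ are continuous, and $\beta$ never vanishes.

(i) If the base values coincide, predict that constant. Conversely, let $Z$ be fair and calibrated. Then $Z\in I_0$ a.s., because all types have the same strict sign at any point outside $I_0$. Calibration gives
$$\mathbb E_s[T(V)\mid Z]=-\alpha(Z)/\beta(Z).$$
By fairness, $\mathbb E_sT(V)$ does not depend on $s$. So the functions $\mathbb E_sV$ agree on $I_0$, which contains their zeros.

(ii) By continuity in $q$, there is an interior point $q_2$ of $I_0$ such that $1,v(q_1),v(q_2)$ are linearly independent on $\mathcal V_0$. Since $\bar\mu$ has full support, they are linearly independent in $L^2(\bar\mu)$.

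For $j=1,2$, the variable $v(q_j)$ takes both signs with positive probability. Hence $t\mapsto\int e^{tv(q_j)}d\bar\mu$ has a minimizer $t_j$. Put $\pi_j(v)=\kappa e^{t_jv(q_j)}$, so that $\int\pi_j(v)v(q_j)\,d\bar\mu=0$. Choose $\kappa>0$ so small that $\pi_3=1-\pi_1-\pi_2>0$ on $\mathcal V$, and let $q_3$ be the zero of $\int\pi_3(v)\,v\,d\bar\mu$. Lemmas 1 and 2 now give $\eta$, $\nu^\circ$ and robust compatibility.

Finally, choose $v\in\mathcal V_0$ whose score differs from the base value of $\bar\mu$. Replacing one group's law by $(1-t)\bar\mu+t\delta_v$ changes its base value. For small $t>0$, compatibility is preserved. ∎

**Proof of Proposition 1.** By a finite covering, it suffices to treat $\mathcal K=\{\bar{\boldsymbol\mu}\}$. Choose $\eta,c>0$ such that every population within $2\eta$ of $\bar{\boldsymbol\mu}$ has a finitely valued fair and calibrated predictor, and satisfies $\int(\pm v(q^\circ))_+\,d\mu_s\ge c$ for all $s$.

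Let $\rho_s^\pm$ be the law whose density with respect to $\mu_s$ is proportional to $(\pm v(q^\circ))_+$. Boundedness of the types and the Cauchy–Schwarz inequality give
$$\rho_s^\pm\le C\mu_s,\qquad \pm\int v(q^\circ)\,d\rho_s^\pm\ge c. \tag{4}$$

(a) Rounding $Z$ to a grid of mesh $h$ preserves fairness and increases $e$ and $\mathcal E$ by at most $Ch$. So we may assume that $Z$ takes finitely many values $q_j$, with probabilities $p_j>0$. Let $\mu_{s,j}$ be the law of $V$ given $S=s$ and $Z=q_j$. Let $\bar v_{s,j}\in\mathcal V$ be its mean, and put $t_{s,j}=\theta(\bar v_{s,j})$. With $\Delta_j=\max_s|t_{s,j}-q_j|$, we have
$$\sum_jp_j\Delta_j\le K\epsilon/m .$$

*Step 1: move the values toward $q^\circ$.* Let $q_j'$ be the point of $[\min_st_{s,j},\max_st_{s,j}]$ nearest to $q^\circ$, and let $d_{s,j}=\bar v_{s,j}(q_j')$. Then $|q_j'-q_j|\le\Delta_j$ and $|d_{s,j}|\le2M\Delta_j$.

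If $d_{s,j}<0$, then $q_j'$ is not the right endpoint of this interval, so $q_j'\ge q^\circ$. Since types are increasing, (4) gives $\int v(q_j')\,d\rho_s^+\ge c$. Symmetrically, $d_{s,j}>0$ implies $\int v(q_j')\,d\rho_s^-\le-c$.

*Step 2: exchange a small part of each pool.* By Step 1, there are $\kappa_{s,j}\in[0,1]$ with $\kappa_{s,j}\le|d_{s,j}|/c$ such that, for a suitable sign,
$$\tilde\mu_{s,j}=(1-\kappa_{s,j})\mu_{s,j}+\kappa_{s,j}\rho_s^\pm\quad\text{satisfies}\quad\int v(q_j')\,d\tilde\mu_{s,j}=0 .$$
Put $\tilde\mu_s=\sum_jp_j\tilde\mu_{s,j}$. Predicting $q_j'$ on the $j$th component is fair and calibrated for $\tilde{\boldsymbol\mu}$, with excess risk at most $\mathcal E(Z)+C\epsilon$. By (4), $\tilde\mu_s\le(1+C_1\epsilon)\mu_s$ for a constant $C_1$. In particular, $\mathrm{TV}(\tilde\mu_s,\mu_s)\le C_1\epsilon$.

*Step 3: absorb the remainder.* This is a mixing argument in the manner of Robinson (1976). Let $t=\Lambda\epsilon$, where $\Lambda\ge C_1$ is a large constant. If $t\ge1$, any finitely valued fair and calibrated predictor satisfies (a), because $\mathcal C$ is bounded. Otherwise,
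$$\mu_s^{\rm rem}=\frac{\mu_s-(1-t)\tilde\mu_s}{t}=\mu_s+\frac{1-t}{t}(\mu_s-\tilde\mu_s)$$
is a probability measure within total variation $C_1/\Lambda$ of $\mu_s$. For large $\Lambda$, the population $\boldsymbol\mu^{\rm rem}$ is within $2\eta$ of $\bar{\boldsymbol\mu}$. It therefore has a finitely valued fair and calibrated predictor. Combining the two predictors along $\boldsymbol\mu=(1-t)\tilde{\boldsymbol\mu}+t\boldsymbol\mu^{\rm rem}$ adds at most $Ct$ to the risk.

(b) We may assume that $\boldsymbol\mu'$ is compatible. Write $d=d(\boldsymbol\mu,\boldsymbol\mu')$. In each group, couple $V\sim\mu_s$ optimally with $V'\sim\mu_s'$, and apply an optimal predictor for $\boldsymbol\mu'$ to $V'$. For $\boldsymbol\mu$, the result is fair and has $e\le d$ and $\mathcal E\le\Pi_{\rm cal}(\boldsymbol\mu')+Cd$. Apply (a) and let $\epsilon\downarrow d$. ∎

The same coupling shows that $\Pi_{\rm dp}$ is Lipschitz in $d$.

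For a compactly supported law $\nu$ on $\mathbb R$, its *potential* is $u(t)=\int(t-x)_+\,d\nu(x)$. We use the theorem of Strassen (1965) in the following form. If $\nu$ and $\nu'$ have equal means and potentials $u\le u'$, there are $Z\sim\nu$ and $Z'\sim\nu'$ with $\mathbb E[Z'\mid Z]=Z$. For this coupling, $\mathbb E(Z'-Z)^2=2\|u'-u\|_1$.

The next lemma concerns common lower bounds in the convex order. Bołbotowski and Bouchitté (2024) relate common upper bounds to the Zolotarev distance.

**Lemma 3.** *Let $u_0,u_1$ be potentials of laws with a common mean $a$. The greatest convex minorant $u$ of $u_0\wedge u_1$ is the potential of a law with mean $a$, and $\|u_s-u\|_1\le2\|u_0-u_1\|_1$ for $s=0,1$.*

*Proof.* We have $(t-a)_+\le u\le u_0\wedge u_1$, with equality outside a compact set. This gives the first claim.

On a component $(x,y)$ of $\{u<u_0\wedge u_1\}$, the function $u$ is affine. There the functions $g_s=u_s-u$ are convex and positive, and $g_0\wedge g_1$ vanishes at both ends. Neither $g_s$ can vanish at both ends, so we may suppose that $g_0(x)=g_1(y)=0$. Then $g_0$ increases, $g_1$ decreases, and they cross at some height $h$. Convexity and monotonicity give
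$$\int_x^y g_0\wedge g_1\le \frac{h(y-x)}2,\qquad \int_x^y g_0\vee g_1\ge h(y-x).$$
Hence $\int_x^yg_0\wedge g_1\le\int_x^y|g_0-g_1|$. Summing over components gives $\|u_0\wedge u_1-u\|_1\le\|u_0-u_1\|_1$, which implies the second claim. ∎

**Proof of Theorem 2.** For the first bound, apply the quantile function of $\nu_0$ to the within-group rank of $\Theta$, breaking ties at random. The resulting $Z$ is fair and has $\mathbb E_s|Z-\Theta|=\mathcal W_1(\nu_s,\nu_0)$. So $e(Z)$ and $\mathcal E(Z)$ are at most $C\max_s\mathcal W_1(\nu_s,\nu_0)$, and Proposition 1(a) applies.

Now suppose Assumption 2 holds. In group $s$, for all $q\in I$,
$$|V(q)-\omega_s(q)(q-\Theta)|\le(L+M/2)(q-\Theta)^2. \tag{5}$$

*Lower bound.* Let $Z$ be fair and calibrated, and let $\phi$ be a test function in the definition of $\zeta$. Taylor's formula and (5) give
$$\Big|\phi(\Theta)-\phi(Z)+\frac{\phi'(Z)}{\omega_s(Z)}V(Z)\Big|\le C(Z-\Theta)^2 .$$
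The third term has mean zero by calibration. So (2) gives $|\mathbb E_s\phi(\Theta)-\mathbb E_s\phi(Z)|\le C\mathcal E(Z)/r_s$. Since $\mathbb E_s\phi(Z)$ does not depend on $s$, we obtain $\zeta\le C\mathcal E(Z)$.

*Upper bound.* Let $a_s=\mathbb E_s\Theta$, so that $|a_s-a_0|\le\zeta$. Let $u_s$ be the potential of $\tilde\Theta=\Theta-a_s+a_0$ in group $s$. These laws have a common mean and are supported in an interval of length at most $3|I|$. The function
$$\phi(x)=\int(t-x)_+\,\mathrm{sign}\{u_s(t)-u_{s'}(t)\}\,dt$$
has $\|\phi'\|_\infty\le3|I|$ and $\mathrm{Lip}(\phi')\le1$. Therefore
$$\|u_s-u_{s'}\|_1=\mathbb E_s\phi(\tilde\Theta)-\mathbb E_{s'}\phi(\tilde\Theta)\le C\zeta .$$
Applying Lemma 3 successively to the $K$ groups gives a potential $u\le\min_su_s$ with $\|u_s-u\|_1\le C\zeta$ for all $s$.

Strassen's theorem now yields a fair $Z$ with $\mathbb E_s[\tilde\Theta\mid Z]=Z$ and $\mathbb E_s(\tilde\Theta-Z)^2\le C\zeta$. It takes values in $I$, because $\tilde\Theta=\Theta$ in group $0$. Thus
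$$\big|\mathbb E_s[Z-\Theta\mid Z]\big|\le\zeta,\qquad \mathbb E_s(Z-\Theta)^2\le C\zeta .$$
By (5) and (2), both $e(Z)$ and $\mathcal E(Z)$ are at most $C\zeta$. Proposition 1(a) completes the proof. ∎

For Theorem 3 we apply Proposition 1 after magnifying short intervals of scores. Suppose that $\ell\le1$, that $[x-\ell,x+2\ell]\subseteq I$, and that this interval contains all scores. Define
$$v^{x,\ell}(t)=v(x+\ell t)/\ell,\qquad t\in[-1,2].$$
This is a type on $[-1,2]$ with the same constants $m,M$. A prediction $t$ for the magnified population gives the prediction $x+\ell t$ for the original one. Fairness and calibration are preserved, and the cost is multiplied by $\ell^2$. Hence both prices satisfy
$$\Pi(\boldsymbol\mu)\le\ell^2\,\Pi(\boldsymbol\mu^{x,\ell}). \tag{6}$$

Magnification leads to the following *flat* populations on $[-1,2]$. For $u\in[0,1]$ and $a\in[-1,1]^K$, group $s$ of $\mathbf m(u,a)$ has types $t\mapsto W(t-\Theta)$, where $\Theta\sim\mathrm{Unif}[a_s,1+a_s]$ and $W\sim\lambda_{s,u}$ are independent.

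**Lemma 4.** *(i) The set $\mathcal K=\{\mathbf m(u,0):u\in[0,1]\}$ is compact, and its members are robustly compatible.*

*(ii) Uniformly in $u$ and in $b$ in a bounded set, for all small $\epsilon>0$,*
$$\Pi_{\rm cal}(\mathbf m(u,\epsilon b))\le\epsilon^2G(b,J(u))+C\epsilon^3,\qquad \Pi_{\rm dp}(\mathbf m(u,\epsilon b))\le\epsilon^2G(b,H(u))+C\epsilon^3 .$$

*Proof.* (i) Compactness follows from continuity in $u$. Take $\pi_1=e^{-\theta}/20$, $\pi_2=e^{\theta}/20$ and $\pi_3=1-\pi_1-\pi_2$. Let $q_j=\int_0^1\theta\pi_j\,d\theta\big/\int_0^1\pi_j\,d\theta$. The first two hypotheses of Lemma 2 hold because $\Theta$ is uniform and independent of $W$ in every group.

Since $q_1\ne q_2$, the span of $1,V(q_1),V(q_2)$ is the span of $1,W,W\Theta$. These are linearly independent because $W$ and $\Theta$ are independent and non-constant. So Lemma 2 applies.

(ii) We omit $u$ from the notation. Let $z$ attain $G(b,J)$, and define
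$$h_s(w)=\frac{z-b_s}{J_s}\Big(\frac1w-\frac1{\bar w_s}\Big).$$
Direct computation gives
$$\mathbb E_sh_s(W)=z-b_s,\qquad\mathbb E_s[Wh_s(W)]=0,\qquad\mathbb E_s[Wh_s(W)^2]=\frac{(z-b_s)^2}{J_s}.$$
Let $R$ be a uniform bound on $|b_s|+|h_s|$, and let $\Lambda>R$ be a large constant. Take $\epsilon$ so small that $\ell=\Lambda\epsilon<1/2$, and put $Z=\Theta+\epsilon h_S(W)$. Given $W$ and $S=s$, the variable $Z$ is uniform on a unit interval that starts at $\epsilon\{b_s+h_s(W)\}$. We split each group into three parts.

*The middle part* is $\{\ell\le Z\le1-\ell\}$, which has probability $1-2\ell$. On it, $Z$ is uniform and independent of $W$, and $W$ keeps its law. So $Z$ is fair and calibrated on this part, with excess risk $\epsilon^2G(b,J)$.

*The left part* is $\{Z<\ell\}$. Its probability is $\epsilon(\Lambda-z)$ in every group. After magnification with parameters $(0,\ell)$, the pair $(\Theta,W)$ has the normalized restriction of $d\theta\otimes\lambda_s$ to
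$$\{b_s/\Lambda\le\theta<1-h_s(w)/\Lambda\}$$
as its law. This population is within total variation $CR/\Lambda$ of $\mathbf m(u,0)$. By (i), it is compatible once $\Lambda$ is large, uniformly in $u$ and $b$. By (6), the price of the left part is at most $C\ell^2$.

*The right part* is $\{Z>1-\ell\}$. Its probability is $\epsilon(\Lambda+z)$ in every group. It is handled in the same way, with parameters $(1-\ell,\ell)$.

The first bound now follows from (3). For the second, let $z$ attain $G(b,H)$, use $h_s(w)=(z-b_s)/(H_sw)$, and repeat the argument without calibration. ∎

**Proof of Theorem 3.** *Upper bound.* Fix a small $\epsilon>0$ and let $N=\lceil\epsilon/\delta\rceil$. Divide every group into the rank blocks $U\in[u_i,u_i+1/N)$, where $u_i=i/N$. Each block has weight $1/N$ in every group. Magnify block $i$ with $x_i=Q(u_i)$ and $\ell_i=Q'(u_i)/N$.

Write $U=u_i+t/N$, so that $t$ is uniform on $[0,1)$ within the block. By Assumption 3, as $\delta\downarrow0$ and uniformly in $i$ and $t$,
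$$\frac{\Theta-x_i}{\ell_i}=t+\epsilon\,\frac{b_s(u_i)}{Q'(u_i)}+o(1).$$
The conditional law of $W$ given $t$ is uniformly within $o(1)$ of $\lambda_{s,u_i}$. Each magnified type is within $C\ell_i$ of the linear function with the same zero and curvature. Consequently the magnified block is within $d$-distance $o(1)$ of
$$\mathbf m\big(u_i,\ \epsilon\, b(u_i)/Q'(u_i)\big),$$
uniformly in $i$.

For small $\epsilon$ and then small $\delta$, all these populations lie in the neighborhood of $\mathcal K$ given by Proposition 1. In particular, all blocks are compatible. By (3), (6), Proposition 1(b) and Lemma 4,
$$\Pi_{\rm cal}(\boldsymbol\mu^\delta)\le\frac1N\sum_i\ell_i^2\Big\{\frac{\epsilon^2G(b(u_i),J(u_i))}{Q'(u_i)^2}+C\epsilon^3+o(1)\Big\}\le\delta^2\Big\{\int_0^1G(b,J)\,du+C\epsilon+o(1)\Big\}.$$
Here $C$ does not depend on $\epsilon$. Let $\delta\downarrow0$ and then $\epsilon\downarrow0$. The same argument applies to $\Pi_{\rm dp}$ with $H$ in place of $J$.

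*Lower bound.* Let $\phi_s,\beta_s$ be polynomials with $\sum_sr_s\phi_s=0$. For a type $v$ with score $\theta$ and curvature $w$, put $h=q-\theta$ and
$$F_s(v,q)=\mathcal C(v,q)-\delta\{\phi_s(q)-\phi_s(\theta)\}+\delta\beta_s(q)v(q).$$
We have $F_s\ge mh^2/2-C\delta|h|$, so $F_s\ge0$ unless $|h|\le C'\delta$. In that range,
$$F_s=\tfrac12wh^2-\delta\{\phi_s'(\theta)-\beta_s(\theta)w\}h+O(\delta^3).$$
Thus, uniformly in $v$ and $q$,
$$F_s(v,q)\ge-\frac{\delta^2}{2w}\{\phi_s'(\theta)-\beta_s(\theta)w\}^2-C\delta^3 .$$
For a fair and calibrated $Z$,
$$\mathcal E(Z)=\sum_sr_s\mathbb E_sF_s(V,Z)-\delta\sum_sr_s\mathbb E_s\phi_s(\Theta).$$
Since $\sum_sr_s\phi_s=0$, the last sum equals $\delta\sum_sr_s\int_0^1\phi_s'(Q)b_s\,du+o(\delta)$. Therefore
$$\liminf_{\delta\downarrow0}\frac{\Pi_{\rm cal}(\boldsymbol\mu^\delta)}{\delta^2}\ge-\sum_sr_s\int_0^1\Big[\phi_s'(Q)\,b_s+\int\frac{\{\phi_s'(Q)-\beta_s(Q)w\}^2}{2w}\,d\lambda_{s,u}(w)\Big]du. \tag{7}$$

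Let $z(u)$ attain $G(b(u),J(u))$, and put $g_s=(z-b_s)/J_s$. These functions are continuous, and $\sum_sr_sg_s=0$. Because $Q$ is a homeomorphism onto its image, we can choose the polynomials so that $\phi_s'(Q)\to g_s$ and $\beta_s(Q)\to g_s/\bar w_s$ uniformly. Subtracting the weighted average of the $\phi_s$ maintains $\sum_sr_s\phi_s=0$.

The inner integral in (7) then tends to $g_s^2J_s/2$. Also,
$$-\sum_sr_sg_sb_s=\sum_sr_sg_s(z-b_s)=\sum_sr_sg_s^2J_s .$$
So the right side of (7) tends to $\frac12\sum_sr_s\int g_s^2J_s\,du=\int G(b,J)\,du$. For $\Pi_{\rm dp}$, take $\beta_s=0$ and replace $J$ by $H$. ∎

**Proof of Theorem 4.** Let $g_j(Y)$ stand for $1$, for $\dot{\mathcal L}(q_j,Y)$, or for $\mathcal L(q_j,Y)-\mathcal L(q_1,Y)$. All three are bounded. For every kernel $\pi$,
$$\sum_j\big|(\widehat{\mathbb E}_s-\mathbb E_s)[\pi(j\mid A,S)g_j(Y)]\big|\le\sum_{a=1}^N\max_j\big|(\widehat{\mathbb E}_s-\mathbb E_s)[\mathbf 1\{A=a\}g_j(Y)]\big| .$$
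The sample group proportions are $r_s+O_p(n^{-1/2})$. Condition on the group labels, and apply Bernstein's inequality with a union bound over the $O(n^2)$ terms. With probability tending to one, the right side is at most
$$C\sum_a\Big\{\sqrt{\frac{\mathbb P(A=a\mid S=s)\log n}{n}}+\frac{\log n}n\Big\}\le C\Big\{\sqrt{\frac{N\log n}{n}}+\frac{N\log n}n\Big\}=o(\epsilon_n).$$
So both constraints and the centered, averaged objective are within $o(\epsilon_n)$ of their population versions, uniformly in $\pi$. This proves the first two bounds whenever the program is feasible.

The population of the averaged types $\bar V=\mathbb E[V\mid A,S]$ is within $\rho_n$ of $\boldsymbol\mu$. By Proposition 1(b), it has a fair and calibrated predictor $Z$ with excess risk at most $\Pi_{\rm cal}(\boldsymbol\mu)+C\rho_n$. This $Z$ depends only on $(A,S)$ and independent randomness. Hence
$$\mathbb E[V(Z)\mid Z,S]=\mathbb E[\bar V(Z)\mid Z,S]=0,$$
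and $Z$ is also calibrated for $\boldsymbol\mu$. Its excess risk for $\boldsymbol\mu$ is larger by at most $C\rho_n$.

Rounding $Z$ to the grid preserves fairness and changes $e$ and $\mathcal E$ by $O(1/n)$. The rounded predictor is therefore feasible for the program. Comparing objectives gives $\mathcal E(\widehat Z)\le\Pi_{\rm cal}(\boldsymbol\mu)+C(\rho_n+\epsilon_n)$.

Conversely, a maximal coupling makes $\widehat Z$ fair by changing it with probability at most $\epsilon_n$ in each group. This changes $e$ and $\mathcal E$ by at most $C\epsilon_n$. Proposition 1(a) then gives $\Pi_{\rm cal}(\boldsymbol\mu)\le\mathcal E(\widehat Z)+C\epsilon_n$. ∎

### A.2 Extension to several quantiles

Fix levels $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=1$. Call an increasing vector $Z=(Z_1,\dots,Z_k)\in\mathbb R^k$ *jointly fair and calibrated* if $Z\perp S$ and $\mathbb P(Y\le Z_i\mid Z,S)=\tau_i$ for all $i$. For $k=2$, this is a prediction interval with the same law in every group and with exact coverage given the interval and the group.

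**Proposition 2.** *(i) In any model, if such a $Z$ exists, then for all $s,s'$,*
$$\sup_t\big|\mathbb P(Y\le t\mid S=s)-\mathbb P(Y\le t\mid S=s')\big|\le\max_i(\tau_{i+1}-\tau_i).$$

*(ii) Let $Y=\Theta+\varepsilon$, where $\Theta=g(X,S)\in I$ has law $\nu_s$ in group $s$, and $\varepsilon\sim N(0,1)$ is independent of $(X,S)$. Let $\bar\nu$ be a law on $I$ with infinite support. There are $\eta,C>0$ such that a jointly fair and calibrated $Z$ exists whenever $\max_s\mathcal W_1(\nu_s,\bar\nu)\le\eta$. It can be chosen to equal the vector of true conditional quantiles with probability at least $1-C\epsilon$, where $\epsilon=1-(\bigwedge_s\nu_s)(I)$.*

*Proof.* (i) Let $i$ be the number of coordinates of $Z$ that are at most $t$. Then $\mathbb P(Y\le t\mid Z,S)\in[\tau_i,\tau_{i+1}]$. The law of $i$ is the same in all groups, so taking expectations gives the bound.

(ii) Let $\pi_1:I\to(0,1)$ be continuous and strictly increasing, and put $\pi_2=1-\pi_1$. Let $q^{(j)}$ be the quantile vector of $Y$ when the law of $\Theta$ is proportional to $\pi_j\bar\nu$. Write $\Phi$ for the standard normal distribution function.

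Under $\bar\nu$, we have $\mathrm{Cov}\{\pi_1(\Theta),\Phi(t-\Theta)\}<0$ for all $t$. Hence $q_i^{(1)}>q_i^{(2)}$ for all $i$. If $\pi_1$ is close enough to $1/2$, all $2k$ of these numbers are distinct.

Apply Lemma 1 with $\chi_j(\theta)=(\Phi(q_i^{(j)}-\theta)-\tau_i)_{i\le k}$. To check its hypothesis, note that a linear relation among $1$ and these $2k$ functions on the support of $\bar\nu$ extends to $\mathbb R$ by analyticity. Differentiating it gives a relation among distinct exponentials, so it is trivial. Thus every law within some distance $2\eta$ of $\bar\nu$ has a calibrated vector predictor with one fixed law.

If $\epsilon=0$, report the true quantiles. Otherwise let $t=C\epsilon$ with $C\ge\max(1,|I|/\eta)$. If $t\ge1$, use the predictor just constructed. If $t<1$, put $\nu^c=\bigwedge_s\nu_s/(1-\epsilon)$ and write $\nu_s=(1-t)\nu^c+t\nu_s'$. Then $\nu_s'$ is a probability measure within total variation $1/C$ of $\nu_s$, and hence within $2\eta$ of $\bar\nu$. Report the true quantiles on the first component, and use the constructed predictor on the second. ∎

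For the median, the bound $1/2$ in part (i) cannot be improved, as the median matching of Kolotilin and Wolitzky (2024) shows. Let $Y=U+aS+\varepsilon$, where $S\in\{0,1\}$ and $U$ is an observed uniform variable independent of $S$. Take $0<a<c<1/2$ and independent noise with $|\varepsilon|<\min(c-a,\,1/2-c)$. Then $Z=c+(U\bmod\frac12)$ is fair. It is calibrated because $Y\le Z$ exactly when $U<1/2$. The two outcome distributions are at Kolmogorov distance $a$, which can be arbitrarily close to $1/2$.
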